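# Gradient Flow on Deep Residual Nets: Simplicity Bias without Margin Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two common explanations for the generalization of overparametrized nets are that training maximizes the margin and that it prefers simple functions. Lyu, Li, Wang and Arora (2021) showed that both hold for two-layer Leaky ReLU nets on symmetric, linearly separable data, under regularity assumptions on the data and the flow. We determine the classifier learned by residual Leaky ReLU nets of any depth and width, with all layers trained by gradient flow from small Gaussian initialization. If the net begins with at least two linear layers, then on *every* linearly separable dataset it converges to a classifier with a linear decision boundary. We identify this boundary exactly. It depends on the depth and need not be the SVM boundary. With one linear input layer, the same holds on symmetric data, and on all separable data the boundary stays nearly linear until the loss is exponentially small. No regularity assumption is needed. Global margin maximization, in contrast, fails as soon as there are two residual blocks: even on symmetric data, the margin attained can be an arbitrarily small fraction of the optimum.

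## 1 Introduction

A deep net can fit its training set in many ways, and its test error depends on which one the optimizer selects. For linear models on separable data, gradient descent on the logistic loss selects the hard-margin SVM (Soudry et al., 2018). For homogeneous nets that have fitted the data, gradient flow converges in direction to a KKT point of margin maximization (Lyu and Li, 2020; Ji and Telgarsky, 2020). Cai et al. (2025) extended this late-phase theory to non-homogeneous nets, including residual nets. These theorems do not say which KKT point is reached or which function it computes.

Lyu et al. (2021) answered that question for two-layer Leaky ReLU nets on separable data closed under $(x,y)\mapsto(-x,-y)$. From small initialization, gradient flow converges to the linear SVM classifier, which also has the globally largest margin. They call the first property *extreme simplicity bias*: data that admit a linear classifier lead to a linear classifier, even after infinite training.

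Their theorem needs the symmetry, and it assumes that certain gradient flow trajectories do not branch. It also leaves two questions about deep nets. Does extreme simplicity bias occur in them? If the simplest classifier and the max-margin classifier differ, which one is learned?

### 1.1 Our Contribution

We study nets with $K$ linear layers (the *stem*), then $L$ residual blocks of Leaky ReLU neurons, then a linear head. The case $K=1$ is the usual residual MLP, and $K=2$ amounts to factorizing its input embedding.

For $K\ge2$, we show that **gradient flow converges to a linear decision boundary on every linearly separable dataset, at every depth and width** (Theorem 4.1). For $K=1$ the same holds on a class of datasets containing all symmetric ones. The theorem covers every solution of the differential inclusion. It yields a test error bound that is independent of the size of the net and of the margin (Corollary 4.2). The skip connections do not carry the limit: they become negligible, and the limit is computed by the nonlinear branches.

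We **identify the limit function exactly**. Its normal vector trades off the margins of the two classes. The trade-off tends to their geometric mean as $L\to\infty$, whereas the SVM maximizes their minimum (Lemma 3.3).

For $K=1$ and arbitrary separable data, **the boundary stays nearly linear until the loss is $\exp(-\sigma^{-c})$**, where $\sigma$ is the initialization scale (Theorem 4.3).

Finally, **depth separates simplicity from margin maximization** (Theorem 6.1). On symmetric data the limit has the global max margin when $L=1$. When $L\ge2$, six symmetric points suffice to make it suboptimal by an arbitrarily large factor.

## 2 Related Works

**Learning on Linearly Separable Data.** Brutzkus et al. (2018) proved optimization and generalization bounds for two-layer Leaky ReLU nets. Sarussi et al. (2021) obtained a linear limit assuming that the neurons eventually agree in sign. Other full-trajectory results for two-layer nets require orthogonally separable data (Phuong and Lampert, 2021; Min et al., 2024) or nearly orthogonal data (Frei et al., 2023). The closest work is Lyu et al. (2021), from which we take the question and the plan of following the trajectory in phases. Our architecture differs from theirs, so our theorem does not contain their result.

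**Deep Nets with Small Initialization.** Deep linear nets become rank one and converge to the SVM (Ji and Telgarsky, 2019). For deep nonlinear nets, Kumar and Haupt (2025) and Bantzis et al. (2025) study the first escape from the origin. Zhang et al. (2025) observe experimentally that deep ReLU nets develop low-rank weights on symmetric data with a linear target. We know of no earlier theorem identifying the limit classifier of a randomly initialized nonlinear net of arbitrary depth on general separable data.

**Linear Layers and Low Rank.** Huh et al. (2023) found empirically that extra linear layers lower the rank of learned representations. Parkinson et al. (2023) showed that linear input layers bias minimum-norm shallow ReLU nets towards single- and multi-index models. Le and Jegelka (2022) proved low-rank bounds for final linear layers, assuming that weight signs stabilize. Our analysis concerns input layers along the whole trajectory.

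**Margin Maximization.** Chizat and Bach (2020) proved global optimality of the margin for infinitely wide two-layer nets, under convergence assumptions. Vardi et al. (2022) showed that gradient flow can reach suboptimal KKT points, and Lyu et al. (2021) gave such examples for small random initialization by breaking the symmetry of the data. In Theorem 6.1 the symmetry is kept and depth causes the failure.

## 3 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, and $s_\pm=\max\{\pm s,0\}$.

### 3.1 Logistic Loss Minimization on Residual Nets

Let $\phi(s)=\max\{s,\alpha s\}$ with $\alpha\in(0,1)$. Fix $K,L,D\ge1$ and $m\ge2$. For $x\in\mathbb R^d$, define
$$h_0(x)=Px,\qquad h_l(x)=h_{l-1}(x)+\sum_{k=1}^m v_{lk}\,\phi(\langle w_{lk},h_{l-1}(x)\rangle),\qquad f_\theta(x)=\langle a,h_L(x)\rangle .$$
Here $P=E_K\cdots E_1$, with $E_1\in\mathbb R^{D\times d}$ and the other $E_j\in\mathbb R^{D\times D}$, and $a,w_{lk},v_{lk}\in\mathbb R^D$. The vector $\theta$ collects all weights. There are $N=K+2L+1$ weight layers.

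Given data $(x_i,y_i)_{i\le n}$, put $q_i=y_if_\theta(x_i)$, $\ell(q)=\log(1+\exp(-q))$ and $\mathcal L=\frac1n\sum_i\ell(q_i)$. A *gradient flow* is a locally absolutely continuous solution of $\dot\theta\in-\partial^\circ\mathcal L(\theta)$ on $[0,\infty)$, where $\partial^\circ$ is the Clarke subdifferential. It satisfies $\dot{\mathcal L}=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020). We start at $\theta(0)=\sigma\bar\theta$, where $\bar\theta$ has independent standard Gaussian entries.

### 3.2 Linearly Separable Data

Put $z_i=y_ix_i$, and define the two class margins $\gamma_\pm(u)=\min_{i:y_i=\pm1}\langle u,z_i\rangle$. The following is assumed throughout.

**Assumption 3.1 (Separable).** Both labels occur, $\|x_i\|\le1$, and $\gamma:=\max_{\|u\|=1}\min_i\langle u,z_i\rangle>0$. The maximizer is denoted $u_{\rm svm}$.

The next condition is used only when $K=1$.

**Assumption 3.2 (Common Direction).** The unit vector $u_{\rm svm}$ maximizes each of $\gamma_+$ and $\gamma_-$ on the unit sphere.

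A dataset is *symmetric* if it is closed under $(x,y)\mapsto(-x,-y)$. Then $\gamma_+=\gamma_-$, so Assumption 3.2 holds.

For $\tau\in[0,1]$, define the gains $A_+(\tau)=\tau+\alpha(1-\tau)$ and $A_-(\tau)=\alpha\tau+(1-\tau)$, and let
$$\Gamma(u,\tau_1,\dots,\tau_L)=\min_i\ \langle u,z_i\rangle\prod_{l=1}^LA_{y_i}(\tau_l).$$

**Lemma 3.3.** On $\{\|u\|\le1\}\times[0,1]^L$, the function $\Gamma$ has a unique maximizer. It has the form $(u^*,\tau^*,\dots,\tau^*)$, with value $\Gamma^*>0$. Among separating unit vectors, $u^*$ maximizes
$$\min\Big\{\gamma_+(u),\ \gamma_-(u),\ (1+\alpha)^L\big(\gamma_+(u)^{-1/L}+\gamma_-(u)^{-1/L}\big)^{-L}\Big\}.$$
Under Assumption 3.2, $u^*=u_{\rm svm}$. On symmetric data, also $\tau^*=\frac12$.

Multiplied by $(2/(1+\alpha))^L$, this objective tends to $\sqrt{\gamma_+\gamma_-}$ as $L\to\infty$. For example, take $\alpha\le\frac12$, one positive point $(1,0)$ and one negative point $(0,-\frac12)$. Then $u_{\rm svm}\propto(1,2)$, while $u^*\propto(1,2^{1/(2L+1)})$.

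## 4 Training on Linearly Separable Data

### 4.1 Convergence to a Linear Classifier

**Theorem 4.1.** Suppose that $K\ge2$, or that $K=1$ and Assumption 3.2 holds. With probability at least $(1-2^{1-m})^L$ over $\bar\theta$, there is $\sigma_0>0$ such that the following holds for every $\sigma\in(0,\sigma_0)$ and every gradient flow from $\sigma\bar\theta$. As $t\to\infty$, we have $\mathcal L\to0$ and $\|\theta\|\to\infty$, and uniformly on bounded sets,
$$\frac{f_{\theta(t)}(x)}{\|\theta(t)\|^N}\ \longrightarrow\ f^\infty(x):=N^{-N/2}\Big(A_+(\tau^*)^L\langle u^*,x\rangle_+-A_-(\tau^*)^L\langle u^*,x\rangle_-\Big).$$
The share of each weight layer in $\|\theta\|^2$ tends to $1/N$.

Thus $\operatorname{sgn}f^\infty(x)=\operatorname{sgn}\langle u^*,x\rangle$ on all of $\mathbb R^d$. On symmetric data, $f^\infty$ is a positive multiple of $\langle u_{\rm svm},x\rangle$. Affine separators are covered by appending a constant coordinate to the inputs.

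The limit is a halfspace consistent with the sample, so the VC bound of Blumer et al. (1989) applies.

**Corollary 4.2.** Let $K\ge2$, and draw $n\ge2$ points independently from any distribution on the unit ball that a homogeneous halfspace separates strictly. With probability at least $1-\delta$ over the sample, if both labels occur, the limit classifier in Theorem 4.1 has test error $O((d\log n+\log(1/\delta))/n)$. The implied constant is absolute.

### 4.2 One Linear Layer and Arbitrary Data

**Theorem 4.3.** Let $K\ge1$. With probability at least $(1-2^{1-m})^L$ over $\bar\theta$, there are $c,\sigma_0>0$ such that the following holds for every $\sigma\in(0,\sigma_0)$ and every gradient flow from $\sigma\bar\theta$. The loss falls below $\exp(-\sigma^{-c})$. At each time when $\exp(-\sigma^{-c})\le\mathcal L\le\ell(1)/n$, there is a unit vector $u$ such that
$$\operatorname{sgn}f_\theta(x)=\operatorname{sgn}\langle u,x\rangle\qquad\text{whenever }|\langle u,x\rangle|\ge\sigma^c\|x\|.$$

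## 5 Proof Sketch

We use $r=\|a\|^2$ to measure progress. Complete proofs are in Appendices A–E.

### 5.1 Phase I: The Linear Path Fits the Data

The blocks are initially negligible, so the stem and head train as a linear net. A volume argument shows that this net leaves the origin almost surely. When it has fitted the data, the blocks still have size $O(\sigma)$. Conservation laws then force all hidden states to lie near one line $\mathbb Re$.

### 5.2 Phase II: Neurons Split into Two Types

Each neuron now sees an almost one-dimensional input, whatever the dataset. The quantity $\langle w_{lk}+v_{lk},e\rangle$ grows exponentially in $r$, for any choice of subgradients. Its sign is the *type* of the neuron. All neurons align with $\pm e$ while they are still small. This is why neither symmetry nor non-branching is needed at this stage.

### 5.3 Phase III: The Blocks Take Over

After multiplication by their types, all neuron weights lie in a narrow cone around $e$. Their velocities are positive combinations of cone vectors, so the cone can widen only through the deviation of the stem from rank one. A conservation law controls this deviation up to $r=\sigma^{-c}$.

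When $K\ge2$, a second direction must grow in at least two stem layers together, and its growth rate is proportional to the small aperture of the cone. It therefore falls behind the first direction forever. When $K=1$, Assumption 3.2 leads to the same conclusion.

### 5.4 Phase IV: Identifying the Limit

Adjacent layers align exactly. The remaining variables are an input direction $u$ and the fraction $\tau_l$ of positive-type mass in each block. A relative-entropy potential shows that they converge to the maximizer of $\Gamma$.

## 6 Depth Separates Simplicity from Margin

Define the normalized margin as $\min_iq_i(\theta)/\|\theta\|^N$. Let $\gamma_{\max}$ be its limit superior over all parameters as $\|\theta\|\to\infty$. This is the optimal margin of the homogenized net in the sense of Cai et al. (2025). The margin attained in Theorem 4.1 is $\gamma_{\rm GF}=N^{-N/2}\Gamma^*$.

**Theorem 6.1.** Let $K\ge1$.

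1. If $L=1$, then $\gamma_{\rm GF}=\gamma_{\max}$ on every symmetric separable dataset.
2. Let $L\ge2$, $D\ge3$ and $m\ge7$. For every $\eta>0$ there is a symmetric separable dataset of six points in $\mathbb R^3$ with $\gamma_{\rm GF}\le\eta\gamma_{\max}$. On this dataset, every net of sufficiently large norm that classifies by a halfspace has normalized margin at most $\eta\gamma_{\max}$.

In the second case the max-margin nets have nonlinear boundaries, while gradient flow still returns the linear SVM.

## 7 Conclusions and Future Works

Extreme simplicity bias holds for deep residual nets with a factorized stem on all linearly separable data. Global margin maximization can fail for these nets even on symmetric data.

Several cases remain open. For $K=1$ without Assumption 3.2, we do not determine the infinite-time limit, and it may be nonlinear. The proof uses $\alpha>0$ and the skip connections. It does not cover biases or normalization inside the blocks, or discrete steps. As in Lyu et al. (2021), the threshold $\sigma_0$ is not explicit.

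## A Additional Preliminaries and Lemmas

Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on the data, the architecture and $\bar\theta$. They do not depend on $\sigma$, on time, or on the trajectory. The notation $\tilde O$ also hides powers of $\log(1/\sigma)$. We always take $\sigma$ sufficiently small. Differential relations hold almost everywhere.

### A.1 Proof for Lemma 3.3

The maximum is positive, so every maximizer has $\|u\|=1$. The function $\log\Gamma$ is concave where $\Gamma>0$. If two maximizers differ in some $\tau_l$, their midpoint is strictly better, because both $\log A_\pm$ are strictly concave. If they differ in $u$, their midpoint becomes strictly better after normalizing $u$. Hence the maximizer is unique, and permutation symmetry makes its $\tau_l$ equal.

The pair $(A_+,A_-)$ ranges over all pairs with sum $1+\alpha$ and entries at most $1$. So a value $\Gamma$ is achievable with a given $u$ exactly when the two numbers $(\Gamma/\gamma_\pm(u))^{1/L}$ are at most $1$ and have sum at most $1+\alpha$. This gives the formula. The last two claims follow from the definition of $\Gamma$. ∎

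### A.2 Equations and Conservation Laws

Call slopes $\phi_{lki}\in\{\alpha,1\}$ *admissible* if $\phi_{lki}=\phi'(\langle w_{lk},h_{l-1}(x_i)\rangle)$ whenever this derivative exists. Put
$$J_{li}=I+\sum_k\phi_{lki}v_{lk}w_{lk}^\top,\qquad h_{0i}=Pz_i,\quad h_{li}=J_{li}h_{l-1,i},\qquad \delta_{Li}=a,\quad\delta_{l-1,i}=J_{li}^\top\delta_{li}.$$
Then $h_{li}=y_ih_l(x_i)$ and $q_i=\langle\delta_{li},h_{li}\rangle$ for every $l$. Let $g_i=-\ell'(q_i)/n$ and $G=\sum_ig_i$. With the slopes frozen, the gradient equations are
$$\begin{aligned}
&\dot a=\sum_ig_ih_{Li},\qquad \dot E_j=\sum_ig_i(E_K\cdots E_{j+1})^\top\delta_{0i}\,(E_{j-1}\cdots E_1z_i)^\top,\\
&\dot v_{lk}=B_{lk}w_{lk},\qquad\dot w_{lk}=B_{lk}^\top v_{lk},\qquad B_{lk}=\sum_ig_i\phi_{lki}\,\delta_{li}h_{l-1,i}^\top.
\end{aligned}\tag{1}$$
The Clarke subdifferential of a continuous selection of finitely many smooth functions lies in the convex hull of their gradients (Scholtes, 2012). Hence $\dot\theta$ is a convex combination of the right sides of (1) over admissible slopes. Our estimates hold for each choice, and so for these combinations.

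Write $\rho=\|a\|$, $r=\rho^2$, $\hat a=a/\rho$ and $M=E_KE_K^\top$. By (1), both $r$ and $\|E_j\|_F^2$ have derivative $2\sum_ig_iq_i$. The following quantities are conserved, as in Arora et al. (2018) and Du et al. (2018):
$$\|E_j\|_F^2-r,\qquad E_{j+1}^\top E_{j+1}-E_jE_j^\top,\qquad\|v_{lk}\|^2-\|w_{lk}\|^2.\tag{2}$$
Each is therefore $O(\sigma^2)$. The freedom to change basis in the hidden space gives one more law:
$$M=aa^\top+\sum_{l,k}\big(w_{lk}w_{lk}^\top-v_{lk}v_{lk}^\top\big)+O(\sigma^2).\tag{3}$$
To check it, let $X_l=\sum_ig_i\delta_{li}h_{li}^\top$. Then $\dot E_KE_K^\top=X_0$, $a\dot a^\top=X_L$, and $\sum_k(\dot v_{lk}v_{lk}^\top-w_{lk}\dot w_{lk}^\top)=X_l-X_{l-1}$. Sum over $l$ and add the transpose.

**Lemma A.1.** Let $\rho\ge\sigma$. Then $PP^\top=M^K+O(\sigma^2\rho^{2K-2})$. If $\nu$ is a unit vector with $\|(I-\nu\nu^\top)E_K\|_F\le\zeta$, there are unit vectors $e_0,\dots,e_K=\nu$ with
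$$E_j=\rho\,e_je_{j-1}^\top+O(\zeta+\sigma),\qquad P=\rho^K\big(\nu e_0^\top+O((\zeta+\sigma)/\rho)\big).$$

*Proof.* All $E_j$ are $O(\rho)$. For the first claim, repeatedly replace $E_jE_j^\top$ by $E_{j+1}^\top E_{j+1}$ using (2).

For the second, suppose $\|(I-e_je_j^\top)E_j\|_F^2=O(\zeta^2+\sigma^2)$, as holds for $j=K$. Then $\|E_j^\top e_j\|^2=r+O(\zeta^2+\sigma^2)$. Taking $e_{j-1}$ along $E_j^\top e_j$ gives the formula for $E_j$. If $j\ge2$, then
$$\|E_{j-1}^\top e_{j-1}\|^2=\|E_je_{j-1}\|^2+O(\sigma^2)\ge r-O(\zeta^2+\sigma^2),$$
which is the hypothesis for $j-1$. ∎

### A.3 A Change of Time and the Smoothed Margin

Let $T$ be the first time when $\mathcal L=\ell(1)/n$. After $T$, all $q_i\ge1$, so $\dot r\ge2G>0$. We then use $r$ as time and write a prime for $d/dr$. In this time, (1) holds with $g_i$ replaced by $\pi_i/(2q_i)$, where
$$\pi_i=\frac{g_iq_i}{\sum_jg_jq_j}.$$
In every phase below, our estimates keep $\theta$ bounded while $r$ is bounded. Then $G$ is bounded below, so $r$ does reach each value considered.

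Define the mass of block $l$ as $p_l=\frac12\sum_k(\|w_{lk}\|^2+\|v_{lk}\|^2)$. Let $Q=\ell^{-1}(n\mathcal L)\le\min_iq_i$ and $\tilde Q=Q/(\rho\prod_j\|E_j\|_F)$. The next lemma adapts the monotonicity argument of Lyu and Li (2020).

**Lemma A.2.** After $T$, we have $(\log\tilde Q)'\ge\sum_{l:p_l>0}(p_l')^2/p_l$.

*Proof.* The function $-q\ell'(q)/\ell(q)$ increases on $q>0$. Hence $n\sum_ig_iq_i\ge-Q\ell'(Q)$. Together with $\ell'(Q)\dot Q=-n\|\dot\theta\|^2$, this gives $(\log Q)'\ge2\|\theta'\|^2$.

For $X=a$ or $X=E_j$, we have $(\|X\|_F^2)'=1$, so $2\|X'\|_F^2\ge(\log\|X\|_F)'$. In block $l$, both $\sum_k\|w_{lk}\|^2$ and $\sum_k\|v_{lk}\|^2$ have derivative $p_l'$. By Cauchy–Schwarz, this block contributes at least $(p_l')^2/p_l$ to $2\|\theta'\|^2$. ∎

## B Proofs for Phase I

Let $\vartheta=(E_1,\dots,E_K,a)$, $\mu=\frac1{2n}\sum_iz_i$ and $\Phi(\vartheta)=\langle a,P\mu\rangle$. We call $\dot\vartheta=\nabla\Phi$ the *auxiliary flow*.

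**Lemma B.1.** From almost every starting point, the auxiliary flow has $\rho\to\infty$ at the end of its interval of existence.

*Proof.* The function $\Phi$ is nondecreasing, and the squared norm of each layer has derivative $2\Phi$. So the claim holds if $\Phi$ is ever positive.

Let $Z$ be the set of points in a given ball around the origin from which $\Phi$ stays nonpositive. The norm does not increase along these trajectories, so the time-one map $F$ sends $Z$ into $Z$. Since $\Phi$ is multilinear, $\Delta\Phi=0$, and $F$ preserves volume. Hence $\int_Z\Phi\circ F=\int_{F(Z)}\Phi=\int_Z\Phi$. But $\Phi\circ F>\Phi$ outside the null set $\{\nabla\Phi=0\}$. Thus $Z$ is null. ∎

**Lemma B.2.** For almost every $\bar\theta$ the following holds. We have $T<\infty$ and $r(T)\asymp1$, and all block weights are $O(\sigma)$ at $T$. As $\sigma\to0$, the vector $e:=\hat a(T)$ tends to a unit vector $\bar e$ that depends only on the stem and head of $\bar\theta$. With $s_{lk}=\operatorname{sgn}\langle\bar w_{lk}+\bar v_{lk},\bar e\rangle$,
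$$s_{lk}\langle w_{lk}(T)+v_{lk}(T),e\rangle\ge c\sigma.$$

*Proof.* **Estimates near rank one.** Suppose that the block weights have norm at most $C_0\sigma$ and that $\sigma\le\rho\le1/\sigma$. Then $J_{li}=I+O(\sigma^2)$. By (3), Lemma A.1 applies with $\nu=\hat a$ and $\zeta=O(\sigma)$. Put $\bar g=\sum_ig_iz_i$. Up to errors $O(G\sigma\rho^{K-1})$, (1) gives
$$\dot E_1=\rho^Ke_1\bar g^\top,\qquad\dot E_j=\rho^K\langle e_0,\bar g\rangle e_je_{j-1}^\top\ \ (j\ge2),\qquad\dot a=\rho^K\langle e_0,\bar g\rangle\hat a.$$
Hence $\frac d{dt}(P^\top a)=\rho^{2K}\big(\bar g+K\langle e_0,\bar g\rangle e_0+O(G\sigma/\rho)\big)$. For $b=P^\top a/\rho^K$, we obtain
$$\|b\|=\rho+O(\sigma),\qquad\dot b=\rho^K\big(\bar g+O(G\sigma/\rho)\big),\qquad\Big\|\frac{d\hat a}{dt}\Big\|=O(G\sigma\rho^{K-2}).\tag{4}$$
Also $B_{lk}=\kappa_{lk}\hat a\hat a^\top+O(G\sigma\rho^K)$ for a scalar with $|\kappa_{lk}|\le G\rho^{K+1}$.

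**Leaving the origin.** The estimates (4) also hold for the auxiliary flow, with $\sigma=1$, $G=\frac12$, $\bar g=\mu$, and no upper bound on $\rho$. Start it from the stem and head of $\bar\theta$. Lemma B.1 and (4) give $b/\|b\|\to\mu/\|\mu\|$. This limit has inner product at least $\gamma$ with $u_{\rm svm}$. For large $R$, let $t_R$ be the time when $\rho=R$.

By (1) and Grönwall's inequality, $\theta(\sigma^{1-K}t)/\sigma$ converges uniformly on $[0,t_R]$ as $\sigma\to0$. Its stem and head converge to the auxiliary flow, and its blocks converge to their values in $\bar\theta$. So at $t_1=\sigma^{1-K}t_R$ the true flow has $\rho=(1+o(1))R\sigma$ and $\psi:=\langle b,u_{\rm svm}\rangle\ge\frac\gamma2\|b\|$.

**Fitting the data.** Follow the flow from $t_1$ until $T$. Stop earlier if a block weight reaches $C_0\sigma$ or if $\rho$ leaves $(\gamma R\sigma/16,1/\sigma)$. Take $R$ large in terms of $C_0$. Then $\rho/2\le\|b\|\le2\rho$, and
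$$\dot\psi\ge\tfrac\gamma2G\rho^K,\qquad\|\dot b\|\le2G\rho^K,\qquad\|\dot E_1\|\ge\tfrac\gamma2G\rho^K,\qquad\|B_{lk}\|\le2G\rho^{K+1}.$$
Both $\psi$ and $\psi-\frac\gamma4\|b\|$ are nondecreasing. Thus $\gamma\rho/8\le\psi\le2\rho$, and $\rho$ cannot reach its lower stopping value.

Before $T$, we have $G\ge c$, because $-\ell'=1-\exp(-\ell)$. Therefore $-\dot{\mathcal L}\ge\|\dot E_1\|^2\ge c\psi^K\dot\psi$. Integrating gives $\psi,\rho\le C$, and then
$$\int\|B_{lk}\|\,dt\le C\int\psi\,d\psi\le C.$$
These constants do not depend on $C_0$ or $R$. By Grönwall's inequality we can fix $C_0$ so that no block weight reaches $C_0\sigma$. Hence we never stop early. Since $\dot\psi$ has a positive lower bound for fixed $\sigma$, the time $T$ is finite. Finally, $q_i(T)\ge1$ gives $r(T)\ge c$.

**The types.** By (4), the path of $\hat a$ on $[t_1,T]$ has length at most $C\sigma\int d\psi/\psi^2\le C/R$. So $e$ is within $C/R+o(1)$ of the direction of the auxiliary head at $t_R$. Since $e$ does not depend on $R$, these directions are Cauchy as $R\to\infty$. Their limit $\bar e$ is also the limit of $e$.

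It also follows that $\int_{t_1}^T\|B_{lk}-\kappa_{lk}ee^\top\|\,dt\le C/R+C\sigma$. Thus $S=\langle w_{lk}+v_{lk},e\rangle$ satisfies
$$S(T)=\sigma\exp\Big(\int_{t_1}^T\kappa_{lk}\,dt\Big)\big(\langle\bar w_{lk}+\bar v_{lk},\bar e\rangle+O(1/R)+o(1)\big).$$
The exponent is bounded, and the inner product is almost surely nonzero. Take $R$ large. ∎

We call $s_{lk}$ the *type* of the neuron. Given $\bar e$, the types are independent fair signs. With probability $(1-2^{1-m})^L$, **every block contains both types**. From now on we work on this event.

## C Proofs for Phase II

Let $r_0=\frac12\log(1/\sigma)$.

**Lemma C.1.** For $r(T)\le r\le r_0$, all block weights are $O(\sigma^{3/4})$, and
$$\hat a=e+\tilde O(\sigma^{2/3}),\qquad h_{li}/q_i=e/\rho+\tilde O(\sigma^{2/3}).$$
At $r_0$, the vectors $s_{lk}w_{lk}$ and $s_{lk}v_{lk}$ have components at least $c\sigma^{1-\alpha/4}$ along $e$, and $O(\sigma)$ orthogonal to $e$. At $r_0$, the weights of any two neurons of the same type have norms within a constant factor.

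*Proof.* Work while all block weights are at most $\sigma^{2/3}$. Then $J_{li}=I+O(\sigma^{4/3})$, and (3) gives $\|(I-\hat a\hat a^\top)E_K\|_F=O(\sigma^{2/3})$. Since $q_i\ge1$, we get $\delta_{li}=a+\tilde O(\sigma^{4/3})$ and $h_{li}/q_i=a/r+\tilde O(\sigma^{2/3})$. Hence $\hat a'=\tilde O(\sigma^{2/3})$, which gives the displayed estimates.

Each neuron therefore satisfies
$$w'=\tfrac\kappa2\langle v,e\rangle e+\tilde O(\sigma^{4/3}),\qquad v'=\tfrac\kappa2\langle w,e\rangle e+\tilde O(\sigma^{4/3}),\qquad\kappa=\sum_i\pi_i\phi_{lki}\in[\alpha,1].$$
The errors integrate to $o(\sigma)$. The components orthogonal to $e$ stay $O(\sigma)$, as does $\langle w-v,e\rangle$. Meanwhile $S=\langle w+v,e\rangle$ is multiplied by $(1+o(1))\exp(\frac12\int\kappa\,dr)$. This factor is $O(\sigma^{-1/4})$, so the assumed bound on the blocks persists. At $r_0$ the factor is at least $c\sigma^{-\alpha/4}$.

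Once $r$ exceeds a constant, $s_{lk}\langle w,e\rangle\ge c\|w\|$, and hence $s_{lk}\langle w,h_{l-1,i}\rangle>0$. From then on,
$$\phi_{lki}=1\ \text{ if }s_{lk}=y_i,\qquad\phi_{lki}=\alpha\ \text{ otherwise}.\tag{5}$$
So $\int\kappa\,dr$ depends only on the type, up to $O(1)$. This proves the last claim. ∎

## D Proofs for Phase III

### D.1 An Almost Invariant Cone

From now on, $w_{lk}$ and $v_{lk}$ denote $s_{lk}w_{lk}$ and $s_{lk}v_{lk}$. The slopes keep their meaning, so $J_{li}$ and (1)–(3) are unchanged. Let $\tau_l$ be the fraction of $p_l$ carried by neurons of positive type.

For $\langle X,e\rangle>0$, define the *tilt* $\xi(X)=X/\langle X,e\rangle-e$. Let $\mathcal C_\eta$ be the convex cone of such vectors with $\|\xi(X)\|\le\eta$. The tilt of a positive combination is a convex combination of the tilts.

The *tracked vectors* are $a$, all $w_{lk}$ and $v_{lk}$, and $v_0:=Me$. Define
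$$\beta=\max_{X\text{ tracked}}\|\xi(X)\|,\qquad\Lambda=\operatorname{tr}M-\lambda_{\max}(M),\qquad\varepsilon=\sqrt{\Lambda/r}.$$
With $\omega(X)=\langle X',e\rangle/\langle X,e\rangle$, we have
$$\xi(X)'=\omega(X)\big(\xi(X')-\xi(X)\big).\tag{6}$$
Let $\nu$ be a top unit eigenvector of $M$ with $\langle\nu,e\rangle\ge0$, and let $\Pi=I-\nu\nu^\top$.

Call the flow *$\eta$-aligned* if $\varepsilon\le\eta$ and all tracked vectors and all $h_{0i}$ lie in $\mathcal C_\eta$. By Lemma C.1 and (3), it is $C\sigma^{\alpha/4}$-aligned at $r_0$.

**Lemma D.1.** There is $\eta_0>0$ such that the following holds for $\eta\le\eta_0$, with constants independent of $\eta$. As long as the flow has been $\eta$-aligned since $r_0$:

1. Formula (5) holds, and $\frac{\alpha p_l}{2+\alpha p_l}\le p_l'\le\min\{1,Cp_l\}$. Moreover,
$$(\log\|w_{lk}\|^2)'=\big(1+O(\eta^2+\sigma^{\alpha/2})\big)\sum_i\frac{\pi_i\phi_{lki}}{1+p_lA_{y_i}(\tau_l)}.\tag{7}$$
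2. $\omega(w_{lk})\asymp\omega(v_{lk})\asymp1/(1+p_l)$, and $\omega(a)\asymp\omega(v_0)\asymp1/r$.
3. $Q\asymp q_i\asymp\rho^{K+1}\prod_l(1+p_l)$, and $\|h_{0i}\|\asymp\rho^K$.
4. The tilts of $\nu$, $v_0$ and $h_{0i}$ differ by $O(\varepsilon)$, and $\beta'\le C\varepsilon\max_X\omega(X)$.

In particular, $\eta$-alignment cannot end while $\beta+C\varepsilon\le\eta/2$.

*Proof.* Vectors of $\mathcal C_\eta$ have pairwise cosines $1-O(\eta^2)$. By induction over the layers, all $h_{li}$ and $\delta_{li}$ are positive combinations of tracked vectors and the $h_{0i}$. This gives (5). The derivatives of all tracked vectors are such combinations too, by (1) and
$$M'=\sum_i\frac{\pi_i}{2q_i}\big(\delta_{0i}h_{0i}^\top+h_{0i}\delta_{0i}^\top\big).\tag{8}$$
So their components along $e$ increase. Lemma C.1 and (2) then give $\|v_{lk}\|/\|w_{lk}\|=1+O(\sigma^{\alpha/2})$.

We have the identities
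$$q_i=\langle\delta_{li},h_{l-1,i}\rangle+\sum_k\phi_{lki}\langle\delta_{li},v_{lk}\rangle\langle w_{lk},h_{l-1,i}\rangle,\qquad
(\|w_{lk}\|^2)'=\sum_i\frac{\pi_i}{q_i}\phi_{lki}\langle\delta_{li},v_{lk}\rangle\langle w_{lk},h_{l-1,i}\rangle.\tag{9}$$
The first shows that $q_i$ equals $\|\delta_{li}\|\|h_{l-1,i}\|(1+p_lA_{y_i}(\tau_l))$ up to a factor $1+O(\eta^2+\sigma^{\alpha/2})$. The second then gives (7). Summing it over $k$ gives
$$p_l'=1-\sum_i\pi_i\frac{\langle\delta_{li},h_{l-1,i}\rangle}{q_i}.$$
Since $q_i\ge(1+\alpha p_l/2)\langle\delta_{li},h_{l-1,i}\rangle>0$, Item 1 follows. Item 2 follows by taking components along $e$ in (1) and (8). For $v_0$, note that $\langle v_0',e\rangle\asymp1$, and hence $\langle v_0,e\rangle\asymp r$.

By Item 1 and Lemma A.2, $\tilde Q/\prod_l(1+\alpha p_l/2)$ is nondecreasing. It is at least $c$ at $r_0$, because $\tilde Q\asymp1$ at $T$ and $\tilde Q$ has not decreased since. Also $\|J_{li}\|\le1+p_l$. Thus
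$$c\rho^{K+1}\prod_l(1+p_l)\le Q\le q_i\le\rho\,\|h_{0i}\|\prod_l(1+p_l),$$
which proves Item 3.

Next, $\|\Pi h_{0i}\|\le C\sqrt\Lambda\,\rho^{K-1}\le C\varepsilon\|h_{0i}\|$ and $\|\Pi v_0\|\le\Lambda\le C\varepsilon^2\|v_0\|$. Both vectors lie in $\mathcal C_\eta$, so their tilts are within $O(\varepsilon)$ of that of $\nu$. Consequently $\|\xi(X')\|\le\beta+C\varepsilon$ for every tracked $X$. Apply (6) to a vector attaining $\beta$ to finish Item 4. ∎

### D.2 Alignment up to a Polynomial Norm

**Lemma D.2.** There is $c_1>0$ such that, with $r_1=\sigma^{-c_1}$, the flow is $\sigma^{\alpha/8}$-aligned on $[r_0,r_1]$. On this interval $\beta+\varepsilon\le\sigma^{\alpha/7}$. Moreover, $p_l(r_1)\asymp r_1$.

*Proof.* Work on the maximal interval of $\sigma^{\alpha/8}$-alignment starting at $r_0$. Let $r_\dagger$ be the first point where $\max_lp_l=1$, or the end of the interval if there is none. Before $r_\dagger$ we have $p_l'\ge cp_l$. Hence $r_\dagger\le C\log(1/\sigma)$ and $\int_{r_0}^{r_\dagger}p_l\,dr\le C$.

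By (7), the increase of $\log\|w_{lk}\|^2$ on $[r_0,r_\dagger]$ is $\int\sum_i\pi_i\phi_{lki}\,dr+O(1)$. The integral depends only on the type. So neurons of equal type still have comparable norms at $r_\dagger$. Every block contains both types, so all $p_l(r_\dagger)$ are comparable. Afterwards $p_l'\asymp1$. Throughout the interval, therefore,
$$1+p_l\asymp H:=1+(r-r_\dagger)_+\le r.$$

Now use (3):
$$\Lambda\le\operatorname{tr}\big((I-\hat a\hat a^\top)M\big)\le\sum_{l,k}\|(I-\hat a\hat a^\top)w_{lk}\|^2+C\sigma^2\le C(\beta^2H+\sigma^2).$$
So $\varepsilon\le C(\beta+\sigma)\sqrt{H/r}$. Lemma D.1 then gives $\beta'\le C(\beta+\sigma)/\sqrt{rH}$. We integrate, using $H\ge1$ for $r\le2r_\dagger$ and $H\ge r/2$ afterwards:
$$\beta+\varepsilon\le C\sigma^{\alpha/4}\exp\big(C\sqrt{\log(1/\sigma)}\big)\,r^C.$$
For small $c_1$, this is at most $\sigma^{\alpha/7}$ up to $r_1$. Hence alignment persists up to $r_1$, where $H\asymp r_1$. ∎

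**Proof for Theorem 4.3.** For $r(T)\le r\le r_0$, Lemmas C.1 and A.1 give $f_\theta(x)=\langle P^\top a,x\rangle+O(\sigma^{3/2}\rho^{K+1}\|x\|)$ and $\|P^\top a\|\asymp\rho^{K+1}$. Take $u$ along $P^\top a$.

For $r_0\le r\le r_1$, apply Lemma A.1 with $\zeta=\sqrt\Lambda$ and take $u=e_0$. Then $Px=\rho^K(\langle u,x\rangle\nu+O(\sigma^{\alpha/7}\|x\|))$. If $x\ne0$ and $|\langle u,x\rangle|\ge\sigma^{\alpha/8}\|x\|$, the vector $\operatorname{sgn}(\langle u,x\rangle)Px$ lies in $\mathcal C_{1/2}$. Each block adds to this signed state a positive combination of the $v_{lk}$, so it stays in $\mathcal C_{1/2}$. Its inner product with $a$ is positive, as required.

Finally, $Q\ge cr_1$ at $r_1$, so the loss there is at most $\exp(-c\sigma^{-c_1})$. ∎

### D.3 Alignment for All Time

**Lemma D.3.** Under the hypotheses of Theorem 4.1, the flow is $\eta_0$-aligned for all $r\ge r_0$. For $r\ge r_1$ we have $p_l\asymp r$, and $\varepsilon\to0$ as $r\to\infty$.

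*Proof.* Fix a small constant $\eta\le\eta_0$, and work while the flow is $\eta$-aligned. For $r\ge r_1$, Lemmas D.1 and D.2 give $p_l\asymp r$ and $\beta'\le C\varepsilon/r$. It suffices to prove
$$\varepsilon(r)\le\sigma^c(r_1/r)^{1/4}.\tag{10}$$
Indeed, (10) gives $\beta\le\beta(r_1)+C\sigma^c$, so alignment never ends.

**Case $K\ge2$.** The top eigenvalue of $M$ is simple. By (8),
$$\Lambda'=\operatorname{tr}(\Pi M')=\sum_i\frac{\pi_i}{q_i}\langle\Pi\delta_{0i},\Pi h_{0i}\rangle.$$
We have $\|\Pi\delta_{0i}\|\le C\eta\|\delta_{0i}\|$ and $q_i\asymp\|\delta_{0i}\|\rho^K$. By Lemma A.1, $\|\Pi P\|^2\le\Lambda^K+C\sigma^2\rho^{2K-2}$. For small $\eta$, these bounds give
$$\Lambda'\le C\eta\Big(\varepsilon^K+\frac\sigma\rho\Big)\le\frac14\Big(\frac\Lambda r+\frac1{\sqrt r}\Big).$$
The last step uses $K\ge2$. Hence $(\Lambda/\sqrt r)'\le(1-\Lambda/\sqrt r)/(4r)$, and so $\Lambda/\sqrt r\le\max\{1,\Lambda(r_1)/\sqrt{r_1}\}$. This is equivalent to
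$$\varepsilon^2\le\max\{r_1^{-1/2},\varepsilon(r_1)^2\}\,(r_1/r)^{1/2},$$
which proves (10).

**Case $K=1$.** As Ji and Telgarsky (2019) do for linear nets, we bound the part of $E_1$ orthogonal to $u_{\rm svm}$. Let $\Pi_0=I-u_{\rm svm}u_{\rm svm}^\top$, so that $\Lambda\le\|E_1\Pi_0\|_F^2$.

By (5), the vector $b_y=E_1^\top\delta_{0i}$ depends on $i$ only through $y=y_i$. Also $q_i=\langle b_y,z_i\rangle$. Let $q^y=\min_{i:y_i=y}q_i$. By Assumption 3.2, $\gamma_y(u_{\rm svm})u_{\rm svm}$ is the point of least norm in $\operatorname{conv}\{z_i:y_i=y\}$. Therefore $\gamma_y(u_{\rm svm})\langle b_y,u_{\rm svm}\rangle\ge q^y>0$, and
$$\langle b_y,\Pi_0z_i\rangle=q_i-\langle b_y,u_{\rm svm}\rangle\langle u_{\rm svm},z_i\rangle\le q_i-q^y.$$
Since $g_i\le2G\exp(q^y-q_i)$, we have $g_i(q_i-q^y)\le G$. So for $r\ge r_0$,
$$(\|E_1\Pi_0\|_F^2)'=\frac{\sum_ig_i\langle b_{y_i},\Pi_0z_i\rangle}{\sum_ig_iq_i}\le\frac nQ\le\frac Cr.$$
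Thus $\Lambda\le r_0+1+C\log r$. For $r\ge r_1$ this is at most $C\log r$, which implies (10). ∎

## E Proofs for Phase IV

Assume the hypotheses of Theorem 4.1 and fix $\sigma$. In this section $o(1)$ refers to $r\to\infty$. By Lemmas D.1 and D.3, $p_l'\to1$, so $p_l/r\to1$. All rates $\omega$ are of order $1/r$. Hence every neuron's norm diverges, and $\|v_{lk}\|/\|w_{lk}\|\to1$. Also $Q\to\infty$. This already proves the claims about the loss and the layer norms in Theorem 4.1.

### E.1 Alignment of Adjacent Layers

For $0\le l\le L$, the *writers* at level $l$ are the $v_{lk}$, or $v_0$ if $l=0$. The *readers* are the $w_{l+1,k}$, or $a$ if $l=L$.

**Lemma E.1.** At each level $l$, all angles among the writers, the readers, the $h_{li}$ and the $\delta_{li}$ tend to zero.

*Proof.* For $l\ge1$, expand $h_{li}=J_{li}h_{l-1,i}$. Up to $O(1/r)$, its tilt is a convex combination of the tilts of the writers, with weights $\asymp\|v_{lk}\|^2/r$. For $l=0$ its tilt is $\xi(v_0)+o(1)$. The analogous statement holds for $\delta_{li}$ and the readers. By (1), (6) and (8), the writers and readers at level $l$ satisfy
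$$r\,\xi(X)'=\sum_Y\lambda_{XY}\big(\xi(Y)-\xi(X)\big)+o(1),\qquad0\le\lambda_{XY}\le C.$$

We use the standard contraction argument for averaging dynamics. Let $Y_1$ be the largest writer and $Y_2$ the largest reader at time $r$. Throughout $[r,2r]$, we have $\lambda_{XY_1}\ge c$ for every reader $X$, and $\lambda_{XY_2}\ge c$ for every writer $X$. The transition matrix of the linear system on this interval is stochastic. Every index reaches $Y_1$ in at most two of these steps, so all entries in column $Y_1$ are at least some $c'>0$.

The diameter of the tilts at $2r$ is therefore at most $1-c'$ times their diameter at $r$, plus $o(1)$. The diameter is bounded, so it tends to zero. ∎

### E.2 Proof for Theorem 4.1

**The form of the net.** Let $u=u(r)$ be the top unit eigenvector of $E_1^\top E_1$, signed so that $\langle Pu,\nu\rangle>0$. Since $\varepsilon\to0$, Lemma A.1 gives
$$E_1^\top E_1=r(uu^\top+o(1)),\qquad P=\rho^K(\nu u^\top+o(1)).$$
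Feed $y\nu$ through the blocks, where $y=\pm1$. By Lemma E.1, block $l$ multiplies the norm by $(1+o(1))rA_y(\tau_l)$, and its output, times $y$, is asymptotically aligned with level $l$. The composition of the blocks is positively homogeneous and $O(r^L)$-Lipschitz. Hence, uniformly for $\|x\|\le1$,
$$\rho^{-N}f_\theta(x)=\langle u,x\rangle_+\prod_lA_+(\tau_l)-\langle u,x\rangle_-\prod_lA_-(\tau_l)+o(1).\tag{11}$$
By Item 3 of Lemma D.1, $\langle u,z_i\rangle\ge c$ for large $r$. Put $\Gamma_i=\langle u,z_i\rangle\prod_lA_{y_i}(\tau_l)$, so that $q_i=\rho^N(\Gamma_i+o(1))$ and $\Gamma=\min_i\Gamma_i$. Since $\pi_i/\pi_j\le C\exp(q_j-q_i)$, we have
$$\sum_i\pi_i\Gamma_i=\Gamma+o(1).\tag{12}$$

**The reduced equations.** Let $b_i=P^\top\delta_{0i}$. Then $q_i=\langle b_i,z_i\rangle$ and $b_i/q_i=u/\langle u,z_i\rangle+o(1)$. By (1),
$$(E_1^\top E_1)'=\sum_i\frac{\pi_i}{2q_i}\big(b_iz_i^\top+z_ib_i^\top\big).$$
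The derivative formula for a simple eigenvector gives $ru'=(I-uu^\top)(E_1^\top E_1)'u+o(1)$. That is,
$$ru'=\frac12\Big(\sum_i\frac{\pi_iz_i}{\langle u,z_i\rangle}-u\Big)+o(1).\tag{13}$$
On sample $i$, neurons of positive type have slope $A_{y_i}(1)$, and those of negative type have slope $A_{y_i}(0)$. So (9) and Lemma E.1 give
$$r(\log\tau_l)'=\sum_i\pi_i\frac{A_{y_i}(1)}{A_{y_i}(\tau_l)}-1+o(1),\qquad r(\log(1-\tau_l))'=\sum_i\pi_i\frac{A_{y_i}(0)}{A_{y_i}(\tau_l)}-1+o(1).\tag{14}$$

**The potential.** By (13),
$$r\langle u,u^*\rangle'\ge\tfrac12\Big(\min_i\langle u^*,z_i\rangle-\langle u,u^*\rangle\Big)+o(1).$$
Hence $\langle u,u^*\rangle\ge c$ eventually. As is usual for multiplicative dynamics, we use a relative entropy. Define
$$\Psi=-2\log\langle u,u^*\rangle+\sum_l\Big(\tau^*\log\frac{\tau^*}{\tau_l}+(1-\tau^*)\log\frac{1-\tau^*}{1-\tau_l}\Big)\ge0,$$
with $0\log0=0$. Use (13), (14), the bound $\langle u,u^*\rangle\le1$, and the fact that $A_\pm$ are affine:
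$$\begin{aligned}
r\Psi'&\le L+1-\sum_i\pi_i\Big(\frac{\langle u^*,z_i\rangle}{\langle u,z_i\rangle}+\sum_l\frac{A_{y_i}(\tau^*)}{A_{y_i}(\tau_l)}\Big)+o(1)\\
&\le(L+1)\Big(1-\sum_i\pi_i(\Gamma^*/\Gamma_i)^{1/(L+1)}\Big)+o(1)\\
&\le(L+1)\Big(1-(\Gamma^*/\Gamma)^{1/(L+1)}\Big)+o(1).
\end{aligned}$$
The second line is the AM–GM inequality. The third uses Jensen's inequality and (12).

The function $\Psi$ vanishes and is continuous at the unique maximizer of $\Gamma$. So for each $\zeta>0$, compactness keeps $\Gamma$ bounded away from $\Gamma^*$ on $\{\Psi\ge\zeta\}$. For large $r$, it follows that $r\Psi'\le-c_\zeta<0$ whenever $\Psi\ge\zeta$. Since $\int dr/r$ diverges, $\limsup\Psi\le\zeta$.

Thus $\Psi\to0$, which gives $u\to u^*$ and $\tau_l\to\tau^*$. Substituting into (11) and using $\|\theta\|^2/r\to N$ proves the theorem. ∎

## F Proof for Theorem 6.1

**Item 1.** We use the observation of Lyu et al. (2021) that $\phi(s)-\phi(-s)=(1+\alpha)s$. For $L=1$ it gives
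$$\tfrac12\big(f_\theta(x)-f_\theta(-x)\big)=\Big\langle a,\Big(I+\tfrac{1+\alpha}2\sum_kv_{1k}w_{1k}^\top\Big)Px\Big\rangle.$$
On symmetric data, this linear function is at least $\min_jq_j$ at every $z_i$. Hence
$$\min_jq_j\le\gamma\,\|a\|\|P\|\big(1+\tfrac{1+\alpha}2p_1\big).$$
By AM–GM, $\|a\|\|P\|p_1\le(\|\theta\|^2/N)^{N/2}$. So $\gamma_{\max}\le N^{-N/2}\gamma\frac{1+\alpha}2=\gamma_{\rm GF}$. Theorem 4.1 gives the reverse inequality.

**Item 2.** Let $\zeta_1,\zeta_2,\zeta_3\in\mathbb R^2$ be unit vectors at mutual angles $120^\circ$, and let $0<\gamma\le\frac12$. Label the points $z_j=(\gamma,\zeta_j/2)$ positive and the points $-z_j$ negative. The SVM margin is $\gamma$, because the average of the $z_j$ is $(\gamma,0,0)$. So $\gamma_{\rm GF}\le N^{-N/2}\gamma$.

Every net is Lipschitz in $x$ with constant
$$\|a\|\|P\|\prod_l(1+p_l)\le\big((\|\theta\|^2+2L)/N\big)^{N/2}.$$
If it classifies the data correctly by a halfspace, it vanishes on a separating hyperplane through the origin. Some data point is within distance $\gamma$ of that hyperplane. So for large $\|\theta\|$ its normalized margin is at most $2N^{-N/2}\gamma$.

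It remains to bound $\gamma_{\max}$ below independently of $\gamma$. As $R\to\infty$, $f_{R\theta}/R^N$ tends to the net with its skip connections deleted, so it suffices to construct a net of that kind. Two neurons implement a ReLU, since $s_+=(\phi(s)+\alpha\phi(-s))/(1-\alpha^2)$.

Let the stem embed $\mathbb R^3$ in $\mathbb R^D$. The first block uses six neurons to output $o_j=\langle(0,2\zeta_j),x\rangle_+$ for $j=1,2,3$. Up to order, this triple is $(1,0,0)$ on positive points and $(0,\frac12,\frac12)$ on negative points. With $o=o_1+o_2+o_3\ge0$, the second block uses seven neurons to output
$$\sum_j\big(o_j-\tfrac o2\big)_+-\tfrac o4.$$
This equals $\frac14$ on positive points and $-\frac14$ on negative points. Each later block copies it with two neurons, and the head reads it.

None of these weights depends on $\gamma$. Hence $\gamma_{\max}$ is bounded below by a positive constant, and taking $\gamma$ small proves Item 2. ∎
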